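\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newcommand{\dist}{\operatorname{dist}}

\title{Approximation Versus Migration In Balanced $k$-Center Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Balanced $k$-center clustering dispatches $n$ points to $k$ machines, each of which receives between $L$ and $U$ points. We ask how many points must change machine when one point is replaced, if the clustering has to remain an $\alpha$-approximation and may never violate the bounds. For equal cluster sizes and any constant $k\geq 5$, the optimal amortized number in general metric spaces is $\Theta(n)$ for $\alpha<2$, $\Theta(\sqrt n)$ for $2\leq\alpha<3$, and $\Theta(1)$ for $\alpha\geq 3$. A bound for every single update costs more: it is linear for all $\alpha<3$, sublinear at $\alpha=3$, and constant at $\alpha=4$. We also determine how the answer depends on $L$ and $U$.
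\end{abstract}

\section{Introduction}

In $k$-center clustering we split a point set into $k$ clusters and minimize the largest radius. The classical algorithms achieve ratio $2$~\cite{G85,HS85}. The \emph{balanced} problem also requires every cluster size to lie in a given interval $[L,U]$. Ding et al.~\cite{DHH} obtained ratio $6$ for it in metric spaces. For constant $k$, Ding~\cite{D17,D18} obtained ratio $4$ in nearly linear time, and Goyal and Jaiswal~\cite{GJ} obtained ratio $2$ in polynomial time.

The application behind~\cite{D17} is to spread a large data set over a few machines, keeping similar points together and the loads even (see also~\cite{DLP}). Such data change over time, and every point that changes cluster has to be shipped to another machine. We call this a \emph{migration}, and ask how many migrations a given approximation ratio costs.

Most work on consistent clustering counts changes of the \emph{centers}~\cite{LV,FLNS}. For ordinary $k$-center, a constant ratio needs only $O(1)$ such changes per update~\cite{LHG,FS}. However, one new center may relabel a constant fraction of the points. Closest to our question are Chakraborty et al.~\cite{CFH} and Gadekar et al.~\cite{GGM}, who count relabeled points. They consider one transition without size constraints, and compete with the best solution within a given relabeling budget. Labels from $\{1,\dots,k\}$, which we use, are suggested as future work in~\cite{CFH}. We compete with the current balanced optimum along an unbounded sequence of updates, and we know of no earlier work that determines the resulting trade-off.

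\medskip
\noindent\textbf{Our main result.} In a balanced partition, any $a$ clusters hold at most $\mu(a)=\min\{aU,\,n-(k-a)L\}$ points. Their possible total sizes are exactly the integers of $I_a=[\,n-\mu(k-a),\ \mu(a)\,]$. Define
\begin{equation}\label{for-delta}
\Delta=\min_{0\leq a<k}(\min I_{a+1}-\max I_a)=\min_{0\leq a<k}\big(n-\mu(a)-\mu(k-1-a)\big),\qquad \lambda=\frac{n}{\max\{\Delta,1\}}.
\end{equation}
Let $\alpha$ and $k\geq 10$ be constants ($k\geq 5$ suffices if $L=U$), and let $L=\Omega(n)$. Theorems~\ref{the-upper}, \ref{the-gap} and~\ref{the-lower} give the optimal number of migrations per update in general metric spaces.
\begin{center}
\begin{tabular}{c|c|c}
ratio & amortized & worst case\\ \hline
$1\leq\alpha<2$ & $\Theta(n)$ & $\Theta(n)$\\
$2\leq\alpha<3$ & $\Theta(\sqrt n+\lambda)$ & $\Theta(n)$\\
$3\leq\alpha<4$ & $\Theta(\lambda)$ & between $\Omega(\lambda)$ and $O(\sqrt n+\lambda)$\\
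$\alpha\geq 4$ & $\Theta(\lambda)$ & $\Theta(\lambda)$
\end{tabular}
\end{center}
If $L=U$, then $\lambda=k$. More generally, for $L=(1-\epsilon)n/k$ and $U=(1+\epsilon)n/k$ we have $\Delta=(1-(k-1)\epsilon)n/k$. So a fixed tolerance $\epsilon<\frac1{k-1}$ allows $O(1)$ migrations, while $\epsilon\geq\frac1{k-1}$ forces $\Omega(n)$ for every ratio.

The algorithms rest on the fact that two balanced partitions have common representatives even after fewer than $\Delta$ points are discarded (Lemma~\ref{lem-rep}). Three partitions need not have any. The lower bounds below ratio $3$ turn this failure into an instance whose good clusterings cannot be changed gradually (Lemma~\ref{lem-rigid}).

\medskip
\noindent\textbf{Notation.} The space $X$ is a finite metric space or $\mathbb R^d$, and centers may be any points of $X$. The input is a sequence $P=(p_1,\dots,p_n)$ of points of $X$, not necessarily distinct, and $L,U$ are positive integers with $kL\leq n\leq kU$. A partition $A=(A_1,\dots,A_k)$ of the indices is \emph{balanced} if $L\leq|A_j|\leq U$ for all $j$. We write $A(i)=j$ for $i\in A_j$. The \emph{radius} of $A$ is the least $r$ such that each cluster lies in a ball of radius $r$, and $r_{opt}$ is the least radius of a balanced partition of the current input.

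An \emph{update} replaces one $p_i$. The algorithm then outputs a balanced partition of radius at most $\alpha r_{opt}$, and pays one migration for each index whose cluster number has changed. It has \emph{amortized cost} $R$ if, for every $T$, the first $T$ updates cost at most $RT$. It has \emph{worst-case cost} $R$ if each update costs at most $R$.

\section{Our Algorithms}

In this section $k$, $L$ and $U$ are arbitrary. If $\Delta\leq 6$, then $n=O(\lambda)$ and we can afford a new optimal solution after every update. So we assume $\Delta\geq7$. Note also that $\Delta\leq\min I_1\leq n/k$, and hence $k\leq\lambda$.

\subsection{Finding Centers That Last}

We start with the classical argument for common representatives of two partitions, allowing for some discarded indices.

\begin{lemma}\label{lem-rep}
Let $A$ and $B$ be balanced partitions, and let $W$ be a set of fewer than $\Delta$ indices. The clusters of $B$ can be renumbered so that every $A_j\cap B_j$ contains an index outside $W$.
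\end{lemma}
\begin{proof}
Join $A_j$ to $B_l$ if they share an index outside $W$. If this bipartite graph has no perfect matching, then by K\H{o}nig's theorem~\cite{LP} it has a vertex cover consisting of $a$ clusters of $A$ and $k-1-a$ clusters of $B$, for some $a$. These clusters contain all indices outside $W$. Thus $n-|W|\leq\mu(a)+\mu(k-1-a)\leq n-\Delta$, a contradiction.
\end{proof}

As in~\cite{FLNS}, we work in epochs and prepare for the coming updates at the start of each. An epoch has $t$ updates, where $6t<\Delta$. A \emph{plan} consists of a balanced partition $A$, centers $c_1,\dots,c_k$, and a set of at most $2t$ \emph{exempt} indices. Its radius is the maximum of $\dist(p_i,c_{A(i)})$ over the non-exempt indices. At the start of each epoch we compute a plan of minimum radius.

The exemptions protect us against a sudden drop of the optimum. Indeed, an optimal solution of any input reached within $2t$ updates yields a plan for the present input, by exempting the updated indices. Therefore
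\begin{equation}\label{for-plan}
\text{the radius of a computed plan is at most $r_{opt}$ throughout the next two epochs.}
\end{equation}

During an epoch we keep the \emph{new} plan $(A',c')$ and the \emph{old} plan $(A,c)$ of the previous epoch; in the first epoch they coincide. Let $W$ consist of the exempt indices of both plans and the indices updated since the old plan was computed. Then $|W|\leq 6t<\Delta$. At the start of the epoch, we use Lemma~\ref{lem-rep} to renumber the new plan so that each $A_j\cap A'_j$ contains an index outside $W$. Let $z_j$ be the position of that point at that time.

\begin{lemma}\label{lem-plan}
At every moment of the epoch the following hold for the old plan, and likewise for the new plan.
\begin{enumerate}
\item[(i)] $\dist(p_i,c_{A(i)})\leq r_{opt}$ for all $i\notin W$, and $\dist(z_j,c_j)\leq r_{opt}$ for all $j$.
\item[(ii)] A currently optimal partition $B$ can be numbered so that, for each $j$, the points of $B_j\cup(A_j\setminus W)$ lie in a ball of radius $2r_{opt}$, and the points of $B_j$ lie within $3r_{opt}$ of $c_j$.
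\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) follows from (\ref{for-plan}). For (ii), Lemma~\ref{lem-rep} gives a numbering and indices $i_j\in(A_j\cap B_j)\setminus W$. Each of $B_j$ and $A_j\setminus W$ lies in a ball of radius $r_{opt}$ containing $p_{i_j}$. So both lie within $2r_{opt}$ of $p_{i_j}$, which is within $r_{opt}$ of $c_j$.
\end{proof}

Sending a whole optimal cluster to a center near one of its points is also the idea of~\cite[Lemma~1]{D17}. There a center may be used several times. Here each is used exactly once, so the same $k$-tuple works for the whole epoch.

\subsection{Moving Between Feasible Solutions}

The next two lemmas are standard network flow arguments~\cite{AMO}. Similar cycles and paths appear in the rounding procedure of~\cite{D17}.

\begin{lemma}\label{lem-chain}
Let $A$ and $B$ be balanced partitions. The indices with $A(i)\neq B(i)$ can be split into \emph{chains} of at most $k$ indices each, such that applying any set of chains to $A$ gives a balanced partition. Here applying a chain means moving each of its indices $i$ to cluster $B(i)$.
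\end{lemma}
\begin{proof}
Draw an arc from $A(i)$ to $B(i)$ for each such index. Remove simple directed cycles while possible, and then remove maximal directed paths. These are the chains. Every path starts at some $j$ with $|A_j|>|B_j|$ and ends at some $l$ with $|A_l|<|B_l|$. Hence the size of cluster $j$ stays between $|A_j|$ and $|B_j|$, whichever chains we apply.
\end{proof}

\begin{lemma}\label{lem-bottle}
Let the rows of an $n\times k$ matrix $f$ be replaced one at a time. We can maintain a balanced partition $C$ minimizing $\max_i f(i,C(i))$ with at most $k$ migrations per replacement. For constant $k$, a replacement takes $O(\log n)$ time.
\end{lemma}
\begin{proof}
Order the triples $(f(i,j),i,j)$ lexicographically. A partition selects $n$ triples. Of two partitions, we prefer the one avoiding the largest triple that only one of them selects. We maintain the most preferred balanced partition, which in particular minimizes the maximum.

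Suppose row $i_0$ is replaced, and let $C$ and $C'$ be the best partitions before and after. Rank the distinct triples of both matrices together, and give each the weight $2^{\mathrm{rank}}$. Then $C$ and $C'$ minimize the total weight in their respective matrices. Consider a chain from $C$ to $C'$ that avoids $i_0$. It changes the weight by the same nonzero amount in both matrices. If this amount is negative, the chain improves $C$. If it is positive, applying all the other chains gives a partition better than $C'$. So every chain contains $i_0$, and there is at most one.

To find it, keep for each pair $j\neq l$ a heap of the indices in cluster $j$, ordered by the change of weight on moving to $l$. Try the empty chain and every simple path or cycle on the $k$ clusters that preserves balance, with $i_0$ on the arc leaving $C(i_0)$ and the top of the heap on each other arc. Every comparison is decided by the largest triple that does not cancel, so the ranks are never computed.
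\end{proof}

\subsection{The Four Algorithms}

Let $t_0=\lfloor(\Delta-1)/6\rfloor\geq\Delta/12$. Algorithms (a) and (b) use $t=t_0$, while (c) and (d) use $t=\min\{t_0,\lfloor\sqrt n\rfloor\}$. Algorithms (b) and (d) spread the change of plan over the epoch, as is done for matchings in~\cite{SS}.

\begin{enumerate}
\item[(a)] Output the partition of Lemma~\ref{lem-bottle} for $f(i,j)=\dist(p_i,c'_j)$.
\item[(b)] Output the partition of Lemma~\ref{lem-bottle} for a matrix in which each row has one of three forms:
\[
\dist(p_i,c_j),\qquad \min\{\dist(p_i,c_j),\dist(p_i,c'_j)\},\qquad \dist(p_i,c'_j).
\]
All rows begin the epoch in the first form. Convert them one by one to the second form, and afterwards one by one to the third. Do $\lceil 2n/t\rceil$ conversions per update until none remain.
\item[(c)] Let $H=A'$. After each update, number an optimal partition $B$ as in Lemma~\ref{lem-plan}(ii) for the new plan. Output the result of applying to $H$ those chains from $H$ to $B$ that meet $W$. The partition $H$ itself is not changed by this step.
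\item[(d)] Let $H$ begin the epoch as $A$. With each update, apply to it $\lceil n/t\rceil$ further chains from $A$ to $A'$, until $H=A'$. Form the output from $H$ as in (c), but number $B$ for the old plan.
\end{enumerate}

\begin{theorem}\label{the-upper}
Algorithm (a) has ratio $3$ and amortized cost $O(\lambda)$. Algorithm (b) has ratio $4$ and worst-case cost $O(k\lambda)$. Algorithm (c) has ratio $2$ and amortized cost $O(k\sqrt n+\lambda)$. Algorithm (d) has ratio $3$ and worst-case cost $O(k\sqrt n+k\lambda)$.
\end{theorem}
\begin{proof}
(a) The ratio follows from Lemma~\ref{lem-plan}(ii). We pay at most $k$ per update and at most $n$ after each complete epoch.

(b) At any time, either all rows are bounded by their first form or all rows are bounded by their third form. By Lemma~\ref{lem-plan}(ii) for the corresponding plan, the output selects only entries of value at most $3r_{opt}$. So each point of cluster $j$ is within $3r_{opt}$ of $c_j$ or $c'_j$, and hence within $4r_{opt}$ of $z_j$. The last matrix of an epoch is the first matrix of the next. Thus every update costs at most $k(1+\lceil 2n/t\rceil)$.

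(c) and (d). Every index $i\in W$ is output in cluster $B(i)$, so the $j$-th output cluster is contained in $B_j\cup(H_j\setminus W)$. In (c), this set has radius at most $2r_{opt}$ by Lemma~\ref{lem-plan}(ii). In (d), we have $H_j\subseteq A_j\cup A'_j$, and $\dist(c_j,c'_j)\leq 2r_{opt}$ through $z_j$. By Lemma~\ref{lem-plan}, the whole set then lies within $3r_{opt}$ of $c_j$.

The output always differs from $H$ in at most $k|W|\leq 6kt$ indices. So an update costs at most $12kt$ plus the number of changes in $H$. The latter is at most $n$ per complete epoch in (c), and at most $k\lceil n/t\rceil$ per update in (d). Finally, $t\leq\sqrt n$ and $n/t=O(\sqrt n+\lambda)$.
\end{proof}

For given centers and radius, finding a plan is a flow problem: the exempt points pass through one extra node of capacity $2t$, which is joined to all clusters. Hence all four algorithms run in time polynomial in $n$ and $|X|$ when $X$ is finite and $k$ is a constant. At the ratio of~\cite{D17} they can be made much faster.

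\begin{cor}
Let $X=\mathbb R^d$, let $k$ be a constant, and let $\Delta=\Omega(n)$. A randomized algorithm with $O(1)$ amortized cost maintains a balanced partition that, with high probability in each epoch, is a $4$-approximation. After nearly linear preprocessing, its amortized update time is $O(\log n\,(\log n+d))$.
\end{cor}
\begin{proof}
Each cluster of a minimum plan has at least $\Delta-2t=\Omega(n)$ non-exempt points. With constant probability, a random $k$-tuple of input points takes one from each cluster, and then it supports a plan of at most twice the minimum radius. Try $O(\log n)$ tuples. As in~\cite{D17}, merging the points covered by the same balls leaves a flow network of constant size, so binary search finds the best plan for a tuple in $O(n(\log n+d))$ time.

Run (a) with the best plan found. The bound $3r_{opt}$ of Lemma~\ref{lem-plan}(ii) becomes $4r_{opt}$. New centers are installed by $n$ row replacements, starting initially from a $0/1$ matrix whose zeros form a balanced partition. The time bound follows since $t=\Omega(n)$.
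\end{proof}

\section{The Lower Bounds}

Throughout this section $k$ is a constant, $L=\Omega(n)$, and $n$ is large.

\subsection{The Effect Of The Size Bounds}

\begin{theorem}\label{the-gap}
For $k\geq2$ and any $\alpha\geq1$, ratio $\alpha$ requires amortized cost $\Omega(\lambda)$, even on a line.
\end{theorem}
\begin{proof}
Let $g=\max\{\Delta,1\}$, and let $a$ attain the minimum in (\ref{for-delta}). The function $\mu$ is strictly increasing and $\min I_{a+1}=\mu(a)+\Delta$, so $\mu(a)+g\in I_{a+1}$.

Put $\mu(a)$ points at $x=-3\alpha k$. Split the others into groups with sizes in $[L,U]$, placed at $1,\dots,k-a$. Then $r_{opt}=0$. The points at $x$ need at least $a$ clusters, so each group forms exactly one cluster. Now move $g$ points from the groups to $x$. Since $\mu(a)+g\in I_{a+1}$, we have $r_{opt}\leq k$, and no output cluster mixes $x$ with another position. The points at $x$ now need more than $a$ clusters. Thus a cluster that held a group now lies at $x$, and at least $L-g$ of its former members have migrated. Undoing and repeating these $g$ updates proves the theorem when $g\leq L/2$.

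If $g>L/2$, then $\lambda=O(1)$. Take $k$ groups with sizes in $[L,U]$ at distinct positions. Swapping the positions of two points from different groups takes two updates and forces a migration.
\end{proof}

If $\Delta\leq0$, this already gives $\Omega(n)$ for every ratio. From now on we assume $\Delta\geq1$, so the intervals $I_a$ are pairwise disjoint.

\subsection{A Rigid Graph}

Let $G=(V,E)$ consist of a cycle $v_1v_2\cdots v_9$ and a vertex $h$ joined to $v_3$, $v_6$ and $v_9$. This is a subdivision of $K_4$ of the kind familiar from matching theory~\cite{LP}. Each edge $e_s=hv_{3s}$ extends to a unique perfect matching $M_s$, so $G$ has exactly three:
\begin{align*}
M_1&=\{hv_3,\ v_4v_5,\ v_6v_7,\ v_8v_9,\ v_1v_2\},\\
M_2&=\{hv_6,\ v_7v_8,\ v_9v_1,\ v_2v_3,\ v_4v_5\},\\
M_3&=\{hv_9,\ v_1v_2,\ v_3v_4,\ v_5v_6,\ v_7v_8\}.
\end{align*}
Their union is $E$. The graph is not bipartite, and it has no cycle of length $3$ or $4$. We write $N[q]$ for the set consisting of $q$ and its neighbors.

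A \emph{pairing} is a map $\psi:V\to\{1,\dots,5\}$ taking each value twice, and its \emph{pairs} are the sets $\psi^{-1}(j)$. An \emph{$s$-transversal} is a tuple $q=(q_1,\dots,q_5)$ with one vertex in each edge of $M_s$. It \emph{serves} $\psi$ if $v\in N[q_{\psi(v)}]$ for every $v\in V$.

\begin{lemma}\label{lem-rigid}
Let $\Psi$ be a nonempty set of pairings. Suppose that, for each $s\in\{1,2,3\}$, some $s$-transversal $q^s$ serves all of them. Then $\Psi$ has only one member, and its pairs form a perfect matching of $G$.
\end{lemma}
\begin{proof}
Let $T_j=\bigcup_{\psi\in\Psi}\psi^{-1}(j)$. Then $|T_j|\geq2$ and $T_j\subseteq N[q^s_j]$ for every $s$. We distinguish two types of $j$.

\smallskip
\noindent\textbf{Type i: $T_j$ is an edge.} Then $\psi^{-1}(j)=T_j$ for all $\psi\in\Psi$. Since $G$ has no triangle, $q_j^s\in T_j$ for all $s$.

\smallskip
\noindent\textbf{Type ii: $T_j$ is not an edge.} For distinct vertices $u,u'$, the set $N[u]\cap N[u']$ is either the edge $uu'$ or has at most one element. So $q^s_j$ does not depend on $s$.

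\smallskip
\noindent\textbf{Claim.} \emph{$\psi(q_j^s)=j$ for all $\psi\in\Psi$ and all $j,s$.}

\smallskip
Only type ii needs a proof. Let $u$ be the common value of the $q^s_j$, and suppose $\psi(u)=l\neq j$. The entries of a transversal are distinct, so $q_l^s$ is a neighbor of $u$ for every $s$. This neighbor does not depend on $s$: either $l$ has type ii, or $q^s_l$ is the other end of the edge $T_l$. Call it $u'$, and choose $s$ with $uu'\in M_s$. Then $q^s$ has two entries in one edge of $M_s$, a contradiction.

\smallskip
By the claim, each pair $\psi^{-1}(j)$ consists of $q_j^s$ and a neighbor of it. So the pairs of $\psi$ form a perfect matching, and every $q^s$ has exactly one vertex in each edge of this matching. The matching determines $\psi$, because $\psi^{-1}(j)$ is the edge containing $q_j^1$.

Two members of $\Psi$ would therefore give two of the three perfect matchings. Let $M_s$ be the third. Then $q^s$ has exactly one vertex in every edge of $M_1\cup M_2\cup M_3=E$. This is impossible, since $G$ is not bipartite.
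\end{proof}

\subsection{Building The Instance}

\noindent\textbf{The space.} We use the shortest-path metric of a bipartite graph with unit edges. One side has a \emph{hub} for every edge of $G$. The other side has three kinds of \emph{sites}:
\begin{itemize}
\item each $v\in V$, joined to the hubs of all edges at $v$;
\item a \emph{leaf} for each $e\in E$, joined only to the hub of $e$;
\item for each $s$ and each end $v$ of $e_s$, an \emph{$s$-copy} of $v$, joined to the hubs of the edges at $v$ other than $e_s$.
\end{itemize}
We add one \emph{remote} position at distance $100$ from all these.

Let $\pi$ map each vertex and its copies to that vertex, and the leaf of $e$ to a fixed end of $e$. If a site $x$ is joined to the hub of $e$, then $\pi(x)\in e$. Hence sites within distance $2$ are mapped to equal or adjacent vertices. Moreover, the other edges at $h$ are disjoint from the other edges at $v_{3s}$, so
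\begin{equation}\label{for-copy}
\text{no site is within distance $2$ of both $s$-copies.}
\end{equation}

\noindent\textbf{The points.} Assume $k\geq10$, or $k\geq5$ and $L=U$. Then $5m\in I_5$ for some $m\in\{L,U\}$. Otherwise we would have $5L+(k-5)U<n<5U+(k-5)L$, which gives $(k-10)(U-L)<0$.

Put $n-5m$ points permanently at the remote position. Write $m=2w+b$ with $b\in\{2,3\}$, so $w=\Omega(n)$. Each vertex $v$ has $w$ \emph{residents}, which sit at $v$ unless we move them to a copy of $v$. The other $5b\leq15$ points are \emph{probes}.

An \emph{$s$-test} is a moment at which the $s$-copies are empty, and each edge of $M_s$ has one probe on its hub and $b-1$ probes on its leaf. Placing the probes takes at most $15$ updates. At an $s$-test, the hubs of $M_s$ and the remote position show that $r_{opt}\leq1$. These centers are occupied, so the bounds proved with this instance also hold if centers must be input points.

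\medskip
\noindent\textbf{What a test forces.} Consider an algorithm with ratio $\alpha<3$. Distances are integers, so its output at an $s$-test has radius at most $2$. No cluster mixes remote and other points. Since the $I_a$ are disjoint, the residents and probes occupy exactly five clusters. Since $m\in\{L,U\}$, each of these has exactly $m$ points. The same five clusters are used at two tests unless at least $m$ points change cluster, and we number them $1,\dots,5$.

For each cluster $j$, there is a site $x_j$ within distance $2$ of all its points that sit on sites. Indeed, if its center is a hub, then these points are adjacent to the hub, and any site adjacent to the hub will do. Put $q_j=\pi(x_j)$. If cluster $j$ has a probe on the leaf of $e$, then $q_j\in e$. Therefore
\begin{equation}\label{for-test}
\text{$q$ is an $s$-transversal, and $v\in N[q_j]$ whenever cluster $j$ has a resident of $v$.}
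\end{equation}

Given a set of tests, call a point \emph{steady} if it is in the same cluster at all of them.

\begin{lemma}\label{lem-lock}
Take a set of tests for which all but at most $D$ points are steady, where $D<w-18$.
\begin{enumerate}
\item[(i)] Suppose the set includes a $1$-test, a $2$-test and a $3$-test. Then there is a pairing $\psi$, whose pairs form some $M_s$, such that every vertex $v$ has at least $w-D-18$ steady residents in cluster $\psi(v)$.
\item[(ii)] Let $\{s,s',s''\}=\{1,2,3\}$, and suppose the set includes an $s'$-test and an $s''$-test. Let $\psi$ be a pairing whose pairs form $M_s$, and suppose every vertex $v$ has a steady resident in cluster $\psi(v)$. Then every $v$ has at least $w-D-18$ steady residents there. Moreover, if both $s$-copies carry $y$ residents at one of the tests, then $y\leq D+18$.
\end{enumerate}
\end{lemma}
\begin{proof}
Split the steady residents of each cluster into two halves of size at most $w+2$. Form a bipartite multigraph between the ten vertices of $G$ and the ten halves, with one edge per steady resident. It has at least $10w-D$ edges and maximum degree at most $w+2$. By K\H{o}nig's edge coloring theorem~\cite{LP}, it splits into $w+2$ matchings. Together these fall short of being perfect by at most $D+20$ edges, so at least $w-D-18$ of them are perfect.

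Each perfect one defines a pairing, which sends a vertex to the cluster of its matched resident. Let $\Psi$ be the set of these pairings. By (\ref{for-test}), the transversal of every test in our set serves all of $\Psi$. Part (i) now follows from Lemma~\ref{lem-rigid}.

For (ii), the transversals $q^{s'}$ and $q^{s''}$ of the two tests also serve $\psi$. As $G$ has no triangle, $q^{s'}_j$ lies in the edge $\psi^{-1}(j)$ for every $j$. So $q^{s'}$ is an $s$-transversal as well, and Lemma~\ref{lem-rigid} applies to $\Psi\cup\{\psi\}$. Thus $\Psi=\{\psi\}$, which proves the first assertion.

In particular, one cluster holds at least $w-D-18$ steady residents of each end of $e_s$. If $y>D+18$, this cluster has points on both $s$-copies, contradicting (\ref{for-copy}).
\end{proof}

\subsection{The Thresholds $2$ And $3$}

\begin{theorem}\label{the-lower}
Let $k\geq10$, or let $k\geq 5$ and $L=U$. There is a finite metric space in which
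\begin{enumerate}
\item[(i)] every ratio $\alpha<2$ requires amortized cost $\Omega(n)$;
\item[(ii)] every ratio $\alpha<3$ requires amortized cost $\Omega(\sqrt n)$;
\item[(iii)] every ratio $\alpha<3$ requires worst-case cost $\Omega(n)$.
\end{enumerate}
Parts (i) and (ii) hold even if the algorithm knows all updates in advance.
\end{theorem}
\begin{proof}
For $\Delta\leq 0$, use the positions in the proof of Theorem~\ref{the-gap} with $\alpha=3$. For $\Delta\geq 1$, use the instance above.

(i) At an $s$-test the output has radius at most $1$. A cluster with a probe on the leaf of $e$ is then centered at that leaf or at the hub of $e$. So the five clusters correspond to the edges of $M_s$, and each holds the residents of the two ends of its edge. The residents of $h$ and $v_3$ are therefore together at a $1$-test and apart at a $2$-test. Alternating these tests costs at least $w$ migrations per $30$ updates.

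\smallskip
(ii) Let $y=\lfloor\sqrt w\rfloor$, and repeat the following round. First make a $1$-test, a $2$-test and a $3$-test. Then, for $s=1,2,3$, run a \emph{phase}:
\begin{enumerate}
\item Move $y$ residents of each end of $e_s$ to its $s$-copy.
\item Repeat $y$ times an $s'$-test followed by an $s''$-test.
\item Move the residents back.
\end{enumerate}
A round has $O(y)$ updates, so it suffices to show that it costs $\Omega(w)$.

Suppose it costs less than $w-18$, and apply Lemma~\ref{lem-lock}(i) to all its tests. We get a pairing $\psi$ whose pairs form some $M_s$, such that every $v$ has a resident in cluster $\psi(v)$ at all tests of the round. Hence Lemma~\ref{lem-lock}(ii) applies to each of the $y$ pairs of tests in phase $s$. It shows that at least $y-18$ points migrate between the two tests of the pair. The round thus costs at least $y(y-18)=\Omega(w)$.

\smallskip
(iii) Let $R$ be the worst-case cost and $D=32R$. Suppose that $2D<w-18$. Make a $1$-test, a $2$-test and a $3$-test, which lie within $30$ updates of each other. Lemma~\ref{lem-lock}(i) gives a pairing $\psi$, whose pairs form some $M_s$, such that now
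\begin{equation}\label{for-inv}
\text{every $v$ has at least $w-D-18$ residents in cluster $\psi(v)$.}
\end{equation}
Next run $w$ \emph{stages}. In each, move one more resident of each end of $e_s$ to its $s$-copy, and then make an $s'$-test and an $s''$-test. A stage has at most $32$ updates and so at most $D$ migrations.

If (\ref{for-inv}) holds before a stage, then at least $w-2D-18>0$ residents of each $v$ stay in cluster $\psi(v)$ throughout it. So Lemma~\ref{lem-lock}(ii) applies to its two tests, and (\ref{for-inv}) holds again afterwards. In the last stage, the same lemma gives $w\leq D+18$, a contradiction. Hence $R\geq(w-18)/64$.
\end{proof}

\section{Other Issues}

We close with two questions: (1) how does the cost grow when $k$ is not a constant, and (2) what remains open?

For $L=U=m\geq2$, Algorithm (a) has amortized cost $O(k)$, and this is optimal for every constant ratio $\alpha$. Put $m$ points at each of $1,\dots,k$ on the real line, so that the clusters are forced. Move one point from $1$ to $k$. Splitting the sorted points into blocks of size $m$ gives radius $1/2$, so every output cluster has diameter at most $\alpha$. For $j<k$, there are $jm-1$ points at positions up to $j$, so some cluster crosses the gap between $j$ and $j+1$. Thus at least $(k-1)/\alpha$ clusters contain two different positions. Each of them, except possibly the one holding the updated point, has received a migrated point. The update can be undone and repeated.

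Our table leaves one gap. For $3\leq\alpha<4$ and $L=U$, we know only that the worst-case cost lies between $\Omega(1)$ and $O(\sqrt n)$. Also, the space of Theorem~\ref{the-lower} is not Euclidean. Theorems~\ref{the-upper} and~\ref{the-gap} hold in $\mathbb R^d$, so the entries $\Theta(\lambda)$ are tight there too, but the Euclidean thresholds may be smaller than $2$ and $3$.

\end{document}
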